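# Tight bounds for low-rank solutions of covering semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iyengar, Phillips and Stein compute feasible, nearly optimal solutions of covering semidefinite programs. We determine how far such a guarantee can be improved to give solutions of low rank. Let $m$ be the number of constraints, let $\rho$ be the width, and let $\psi(\alpha)=(1-1/\alpha)\ln\alpha$. An $\alpha$-approximate solution satisfies the cover constraints exactly and exceeds the cost and trace budgets by a factor of at most $\alpha$.

For fixed $\alpha>1$ and $\rho\ge20$, and large $m$, the worst-case rank needed is $\Theta(\sqrt{\rho\ln m/\psi(\alpha)})$. For $\alpha=1+\epsilon\le2$ this is $\Theta(\sqrt{\rho\ln m}\cdot\epsilon^{-1})$. When a solution of rank $r$ exists and $\alpha\le m$, a randomized algorithm finds an $\alpha$-approximate one of rank $r$ in time $m^{O(\rho/\psi(\alpha))}$ times a polynomial. Under the randomized Gap Exponential Time Hypothesis this exponent is optimal up to a factor depending only on $r$, provided $\rho$ and $\rho/\psi(\alpha)$ exceed a constant depending on $r$.

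## 1 Introduction

A covering semidefinite program (SDP) minimizes $\langle C,X\rangle$ over $X\succeq0$ subject to $\langle A_i,X\rangle\ge1$ for $i=1,\dots,m$ and $\mathrm{Tr}(X)\le\tau$. All the data are positive semidefinite. Iyengar, Phillips and Stein [9] introduced this class. The iteration bound they state is proportional to $\rho\sqrt{\ln m}\cdot\epsilon^{-1}$, where $\rho=\tau\max_i\lambda_{\max}(A_i)$ is the *width*. The best possible dependence of iteration counts on $\epsilon$ has been studied since; see [6] for the linear case.

We study another direction of improvement, the rank of the solution. In the beamforming application of [9], a transmitter needs a solution of rank one [16], or of rank two if it uses a space-time code [18]. The algorithm of [9] averages many iterates and then mixes in a strictly feasible point, so it gives no control of the rank.

Two approaches to low rank are relevant here. The first is Gaussian rounding. It achieves ratio $1+\epsilon$ with rank $O(\epsilon^{-2}\ln m)$, and ratio $O(m^{2/r})$ with a fixed rank $r$ [2, 11, 17]. These bounds do not use the width.

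The second approach is search. For $r=1$, $C=I$ and constraint matrices of rank one, Karnin et al. [10] find the optimum in time $m^{O(\rho)}$. They also show that an exponent $\rho^{1-\Omega(1)}$ would give subexponential algorithms for SAT, using instances whose width grows with $m$.

We are not aware of matching upper and lower bounds, in terms of width and accuracy, for general constraint matrices.

### 1.1 New results

One quantity governs both the rank and the time:
$$Q=\frac{\rho\ln(4m)}{\psi(\alpha)},\qquad \psi(\alpha)=\Big(1-\frac1\alpha\Big)\ln\alpha .$$
Under the conditions stated in Section 3, rank $\Theta(\sqrt Q)$ is necessary and sufficient to come within a factor $\alpha$ of the SDP. Time $e^{\Theta(Q)}$ is necessary and sufficient to come within $\alpha$ of the best solution of a fixed rank. The rank lower bound is unconditional. The time lower bound assumes Gap-ETH.

| Goal | This paper | Previous work |
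|---|---|---|
| Rank to match the SDP within $1+\epsilon$ | $\Theta(\sqrt{\rho\ln m}\cdot\epsilon^{-1})$ | $O(\ln m\cdot\epsilon^{-2})$ [2, 17] |
| Time to match rank $r$ within $1+\epsilon$ | $m^{\Theta(\rho/\epsilon^2)}$ | $m^{O(\rho)}$ if $r=1$, $C=I$ and each $A_i$ has rank one [10] |
| Time to match rank $r$ within $\alpha\ge2$ | $m^{\Theta(\rho/\ln\alpha)}$ | polynomial for $\alpha$ of order $m^{2/r}$ [11, 17] |

**Table 1.** Our bounds are for fixed $r$, $\rho$ and accuracy, under the conditions of Theorems 1–3.

Thus the dependence $\sqrt{\ln m}\cdot\epsilon^{-1}$ in [9] can be achieved for the rank, and no better. At fixed rank the dependence is $\epsilon^{-2}$, and it moves into the exponent. If the degree of the running time is to be independent of $\rho$, the best ratio is exponential in $\rho$.

The proofs have three components.

- **Rounding.** We round a matrix that is the sum of a low-rank part and a part with small eigenvalues, and we randomize only the second part. This splitting is used for trace estimation in Hutch++ [13]. To obtain the right bound for large $\alpha$ we also damp the noise.
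- **Search.** At fixed rank, we find such a splitting by branching on dual certificates. The aim of flattening a covariance comes from global correlation rounding [1, 8]. The progress measure is that of the perceptron [14].
- **Hard instances.** Both lower bounds use many constraints, each excluding a small set of low-rank matrices. The examples of Luo et al. [11] do this in the plane. Our reduction also uses two standard devices: grouping clauses, as in [4], and forcing a point towards a vertex of a polytope through its norm, as in [3].

## 2 Preliminaries

All matrices are real. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. Our upper bounds count arithmetic operations, with eigendecompositions and Gaussian samples available in polynomial time.

The following facts are proved in Appendix A.

**Lemma 1.**
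1. *For $s\ge1$, at most $(8s)^d$ vectors $z\in\mathbb Z^d$ satisfy $\|z\|^2\le s^2d$.*
2. *For $0<\epsilon\le1$, $\epsilon^2/4\le\psi(1+\epsilon)\le\epsilon^2$.*
3. *For $\alpha>1$ and $\theta=\alpha^{-2}$, $\theta-1-\ln\theta\le4\psi(\alpha)$.*

We use the Gap Exponential Time Hypothesis [7, 12] for randomized algorithms. By the linear-size degree reduction of [15] and padding, it can be stated as follows.

**Gap-ETH.** *There are constants $c_0>0$, $\delta\in(0,1)\cap\mathbb Q$ and $\Delta\in\mathbb N$ with the following property. Consider 3-CNF formulas on $N$ variables, where $N$ is a square and each variable occurs in between $1$ and $\Delta$ clauses. No randomized algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta N$ clauses.*

## 3 The covering SDP with a rank constraint

An instance consists of $n\times n$ matrices $C,A_1,\dots,A_m\succeq0$, with $m\ge2$, and budgets $\tau,\nu>0$. For $\alpha\ge1$, an *$\alpha$-solution* is a matrix $X\succeq0$ with
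$$\langle A_i,X\rangle\ge1\ \ (i=1,\dots,m),\qquad \mathrm{Tr}(X)\le\alpha\tau,\qquad\langle C,X\rangle\le\alpha\nu. \tag{1}$$
A *solution* is a $1$-solution. If one exists, then the width $\rho=\tau\max_i\|A_i\|_2$ is at least $1$.

**Theorem 1.**

*(a) Let $1<\alpha\le m$. Given a solution, an $\alpha$-solution of rank at most $\lceil91\sqrt Q\rceil$ can be computed in randomized polynomial time.*

*(b) Fix $\alpha>1$ and $\rho\ge20$. For every sufficiently large $m$ there is an instance with $C=I$, $\tau=\nu=1$ and width at most $\rho$ that has a solution, and in which every $\alpha$-solution has rank greater than $\sqrt{\rho\ln m/(200\,\psi(\alpha))}$.*

**Theorem 2.** *Let $1<\alpha\le m$ and $1\le r\le n$. Suppose a solution of rank at most $r$ exists. Then an $\alpha$-solution of rank at most $r$ can be found with probability at least $1/2$ in time $m^{O(\rho/\psi(\alpha))}\,\mathrm{poly}(m,n)$. The constant in the exponent is absolute.*

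**Theorem 3.** *Assume Gap-ETH. For every $r\ge1$ there is $c>0$ such that the following holds for all fixed rationals $\alpha>1$ and $\rho\ge\max\{1,\psi(\alpha)\}/c$. On instances with $C=I$, $\nu=\tau$, width at most $\rho$ and bit length $\ell$, no randomized algorithm with running time $O(\ell^{\,c\rho/\psi(\alpha)})$ distinguishes the following cases:*

- *there is a solution of rank at most $r$;*
- *there is no $\alpha$-solution of rank at most $r$.*

An output can be checked against (1), so Theorem 3 also applies to the search problem of Theorem 2. We prove the upper bounds in Section 4 and the lower bounds in Section 5.

### 3.1 Beamforming

Suppose receiver $i$ requires $w^*H_iw\ge1$, where $w\in\mathbb C^n$ is the beamformer and $H_i\succeq0$. The power budget is $\|w\|^2\le\tau$. The width is the largest factor by which a receiver's requirement could be exceeded if all the power were aimed at it.

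Separating real and imaginary parts, as in [9], gives a real instance with $r=1$ and the same width. So Theorem 2 applies.

Conversely, if $H_i$ is real and $w=a+\mathrm ib$, then $w^*H_iw=\langle H_i,aa^\top+bb^\top\rangle$. So Theorem 3 with $r=2$ gives the matching lower bound. Its constraint matrices have high rank, which corresponds to receivers with many antennas. We do not claim this lower bound for single-antenna receivers.

## 4 Computing a low-rank solution

Let $H=\frac12(I/\tau+C/\nu)$, and change variables from $X$ to $H^{1/2}XH^{1/2}$. This preserves rank. Throughout this section the constraints then read
$$\langle A_i,X\rangle\ge1\ \ (i\le m),\qquad\langle P_j,X\rangle\le1\ \ (j=1,2),$$
where $\|A_i\|_2\le2\rho$, $P_j\succeq0$ and $P_1+P_2=2I$. Every solution has trace at most $1$.

Write these $m+2$ constraints as $\langle F_l,X\rangle\ge f_l$, where $(F_l,f_l)$ is $(A_i,1)$ or $(-P_j,-1)$. Set
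$$\gamma=\sqrt\alpha,\qquad\xi=\frac{\gamma-1}{2(\gamma+1)}.$$
Then $(1+2\xi)/(1-2\xi)=\gamma$ and $(1-1/\alpha)/8\le\xi<1/2$. Also $\ln\alpha/(1-1/\alpha)\le1+\ln\alpha\le\ln(4m)$. Hence
$$\xi\ln\gamma\ge\psi(\alpha)/16,\qquad \rho/\xi^2\le64Q. \tag{2}$$

For an integer $k\ge1$ let $\mathcal S_k=\{\Sigma:0\preceq\Sigma\preceq I/k,\ \mathrm{Tr}(\Sigma)\le1\}$. Call $(M,\Sigma)\in\mathbb R^{n\times r}\times\mathcal S_k$ a *flat pair* if
$$\langle F_l,MM^\top+\Sigma\rangle\ge f_l-\xi\qquad\text{for all }l.$$
Section 4.1 rounds a flat pair, and Section 4.2 finds one.

### 4.1 Rounding a flat pair

**Lemma 2.** *Let $(M,\Sigma)$ be a flat pair with $kr\ge8192\,Q$. Let $\Gamma$ be an $n\times r$ standard Gaussian matrix, and put*
$$s^2=\frac{1-1/\gamma}{\ln\gamma},\qquad W=M+\frac s{\sqrt r}\Sigma^{1/2}\Gamma .$$
*With probability at least $1/2$, the matrix $\gamma WW^\top/(1-2\xi)$ is an $\alpha$-solution.*

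*Proof.* Note that $s\le1$. Let $\sigma=2\rho/(kr)$, and let $A$ be one of the $A_i$ or $P_j$. Diagonalizing the covariance of $A^{1/2}W$ gives, in distribution,
$$T:=\langle A,WW^\top\rangle=\sum_t(\mu_t+s\sqrt{\sigma_t}\,g_t)^2 .$$
Here the $g_t$ are independent standard Gaussians and $0\le\sigma_t\le\sigma$. Moreover
$$a:=\sum_t\mu_t^2=\langle A,MM^\top\rangle,\qquad b:=\sum_t\sigma_t=\langle A,\Sigma\rangle.$$

First let $A=A_i$, so that $a+b\ge1-\xi$. Take $\lambda=\gamma\ln\gamma/(2\sigma)$, for which $2\lambda s^2\sigma=\gamma-1$. By concavity of the logarithm, $\gamma^{\sigma_t/\sigma}\le1+2\lambda s^2\sigma_t\le\gamma$. Therefore
$$\mathbb E\,e^{-\lambda T}=\prod_t\frac{\exp\big(-\lambda\mu_t^2/(1+2\lambda s^2\sigma_t)\big)}{\sqrt{1+2\lambda s^2\sigma_t}}\le\exp\Big(-\frac{(a+b)\ln\gamma}{2\sigma}\Big).$$
Markov's inequality and (2) give
$$\Pr\Big[T\le\frac{1-2\xi}\gamma\Big]\le\exp\Big(-\frac{\xi\ln\gamma}{2\sigma}\Big)\le\frac1{4m}.$$

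Now let $A=P_j$, so that $a+b\le1+\xi$. Then $\mathbb E\,T\le1+\xi$ and $\mathrm{Var}\,T\le4\sigma(a+b)\le8\sigma$. By Chebyshev's inequality and (2),
$$\Pr[T>1+2\xi]\le8\sigma/\xi^2\le1/8.$$

With probability at least $1/2$ none of these events occurs. After scaling, the cover constraints hold, and each budget is exceeded by a factor of at most $\gamma(1+2\xi)/(1-2\xi)=\alpha$. □

*Proof of Theorem 1(a).* Let $k=r=\lceil91\sqrt Q\rceil$. We may assume $r<n$. Write the given solution as $MM^\top+\Sigma$, where $MM^\top$ carries its $r$ largest eigenvalues. Its trace is at most $1$, so $\Sigma\in\mathcal S_r$. Now apply Lemma 2. □

### 4.2 Finding a flat pair

For fixed $M$, consider the game
$$\max_{\Sigma\in\mathcal S_k}\ \min_{p}\ \sum_lp_l\big(\langle F_l,MM^\top+\Sigma\rangle-f_l\big), \tag{3}$$
where $p$ ranges over probability vectors. This is an SDP. For $\|M\|\le2$, a pair with duality gap at most $\xi/2$ can be computed in time $\mathrm{poly}(m,n,\rho/\xi)$.

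The algorithm in Figure 1 explores a tree whose nodes are matrices $M$ and whose edges carry charges.

> **LOWRANKCOVER**
>
> Set $k=\lceil8192\,Q/r\rceil$. The root is $M=0$. At each node $M$:
>
> 1. Compute $(\Sigma,p)$ with duality gap at most $\xi/2$ in (3).
> 2. If $(M,\Sigma)$ is a flat pair, round it by Lemma 2 and stop.
> 3. Let $G=\sum_lp_lF_l$. Let $V_j$ hold orthonormal eigenvectors for its $j$ largest eigenvalues.
> 4. Create the child $M+\frac{\xi}{324\rho}GM$, with charge $\frac{\xi^2}{1296\rho}$.
> 5. For $1\le j\le\min\{k-1,n\}$ and each $Z\in\mathbb Z^{j\times r}$ with $\|Z\|^2\le4jr$, create the child $M+\frac{V_jZ}{2\sqrt{kr}}$, with charge $\frac{3j}{4k}$.
> 6. Discard a child if its norm exceeds $2$ or its total charge from the root exceeds $1$.

**Fig. 1.** The search for a flat pair.

**Lemma 3.** *Let $W_*W_*^\top$ be a solution, with $W_*\in\mathbb R^{n\times r}$. Suppose $\|W_*-M\|\le1$ and the algorithm does not stop at $M$. Then some child created in step 4 or 5 lowers $\|W_*-M\|^2$ by at least its charge.*

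*Proof.* Let $D=W_*-M$, $f=\sum_lp_lf_l$ and $v=\max_{\Sigma'\in\mathcal S_k}\langle G,\Sigma'\rangle\ge0$. The test in step 2 failed and the gap is at most $\xi/2$, so
$$\langle G,MM^\top\rangle+v<f-\xi/2. \tag{4}$$
On the other hand $\langle G,W_*W_*^\top\rangle\ge f$. Subtracting,
$$2\langle GM,D\rangle+\langle G,DD^\top\rangle>v+\xi/2 .$$

*Case 1: $\langle G,DD^\top\rangle\le v$.* Then $\langle GM,D\rangle>\xi/4$. Write $G=G_+-G_-$, where $G_+$ collects the $A_i$ and $G_-$ collects the $P_j$. We have $\|M\|\le2$, $\|G_+\|_2\le2\rho$ and $\|G_-\|_2\le2$.

By (4), $\langle G_+,MM^\top\rangle\le1+8=9$. Thus $\|GM\|\le\sqrt{18\rho}+4\le9\sqrt\rho$. With $t=\xi/(324\rho)$,
$$\|D-tGM\|^2\le\|D\|^2-t\xi/2+81\rho t^2=\|D\|^2-\frac{\xi^2}{1296\rho}.$$

*Case 2: $\langle G,DD^\top\rangle>v$.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the positive parts of the eigenvalues of $G$, and let $\lambda_{n+1}=0$. If $\|V_j^\top D\|^2\le\min\{j/k,1\}$ for every $j$, summation by parts gives
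$$\langle G,DD^\top\rangle\le\sum_j(\lambda_j-\lambda_{j+1})\|V_j^\top D\|^2\le\frac1k\sum_{j\le\min\{k,n\}}\lambda_j\le v,$$
a contradiction. Since $\|D\|\le1$, there is therefore $j<k$ such that $y=V_j^\top D$ has norm greater than $a=\sqrt{j/k}$.

Round the entries of $2\sqrt{jr}\,y/\|y\|$ towards zero to obtain $Z$. This $Z$ is used in step 5, and $Z/(2\sqrt{kr})$ is within $a/2$ of $ay/\|y\|$. So the child lowers $\|D\|^2$ by at least
$$\|y\|^2-(\|y\|-a/2)^2\ge3a^2/4. \qquad\square$$

*Proof of Theorem 2.* Follow the children given by Lemma 3 from the root. Along this path, $\|W_*-M\|^2$ plus the total charge is at most $1$. Hence no node of the path is discarded, and the path is finite. So the search finds a flat pair, and Lemma 2 applies.

It remains to count the nodes. Let $\Lambda=2600\rho/\xi^2+16(k-1)r$, which is $O(Q)$ by (2). If $k\ge2$, then $\Lambda\ge8kr$. By Lemma 1, the children of any node satisfy
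$$\sum e^{-\Lambda\cdot\text{charge}}\le e^{-2}+\sum_{j\ge1}16^{jr}e^{-6jr}<\tfrac12 .$$
Hence the sum of $e^{-\Lambda\cdot\text{total charge}}$ over the whole tree is at most $2$. It follows that at most $2e^\Lambda$ nodes are retained. Each creates at most $e^\Lambda$ children. The running time is $e^{O(Q)}\mathrm{poly}(m,n)$. □

## 5 Lower bounds

### 5.1 An instance that needs high rank

*Proof of Theorem 1(b).* Write $\psi=\psi(\alpha)$. Let
$$r=\Big\lfloor\sqrt{\rho\ln m/(200\psi)}\Big\rfloor,\qquad n=2r,\qquad p=\lceil20n/\rho\rceil\le n.$$
All limits are as $m\to\infty$. For a $p\times n$ standard Gaussian matrix $\Gamma$, put $A(\Gamma)=n\Gamma^\top\Gamma/\|\Gamma\|^2$. Then $\langle A(\Gamma),I/n\rangle=1$.

Fix $t$ with $2/(\alpha^2+1)<t<1/\alpha$. Let $\mathcal X$ be the set of $X\succeq0$ with trace $1$ and rank at most $r$. For $X\in\mathcal X$ define the event
$$E_X=\{\|A(\Gamma)\|_2\le\rho\ \text{ and }\ \langle A(\Gamma),X\rangle\le t\}.$$

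We bound its probability by a change of measure. Choose an $r$-dimensional subspace containing the range of $X$. Under the new measure $\widetilde\Pr$, the rows of $\Gamma$ are independent centered Gaussians with variance $\theta=\alpha^{-2}$ on this subspace and variance $1$ on its orthogonal complement.

Under $\widetilde\Pr$, the quantities $\langle\Gamma^\top\Gamma,X\rangle/p$ and $\|\Gamma\|^2/(np)$ have means $\theta$ and $(1+\theta)/2$. Both have variance at most $2/p$. So $\langle A(\Gamma),X\rangle\to2/(\alpha^2+1)$ in probability, uniformly in $X$.

A standard Gaussian $p\times n$ matrix has spectral norm above $\sqrt n+\sqrt p+u$ with probability at most $e^{-u^2/2}$ [5]. Under $\widetilde\Pr$, $\Gamma$ is such a matrix times a contraction. Hence, with probability tending to $1$,
$$\|A(\Gamma)\|_2\le\frac{n\cdot9n}{0.45\,np}\le\rho.$$
Thus $\widetilde\Pr[E_X]\ge1/2$ for large $m$.

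The relative entropy of $\widetilde\Pr$ with respect to $\Pr$ is $\frac{pr}2(\theta-1-\ln\theta)$, which is at most $2pr\psi$ by Lemma 1. By data processing it is at least $\widetilde\Pr[E_X]\ln(1/\Pr[E_X])-\ln2$. Since $4pr\psi=(160+o(1))r^2\psi/\rho$,
$$\Pr[E_X]\ge\tfrac14e^{-4pr\psi}\ge m^{-0.8-o(1)}.$$

Choose a net in $\mathcal X$ of radius $(1/\alpha-t)/(2\rho)$ in trace norm, with $e^{O(n^2)}=m^{O(1)}$ points. Draw $m$ independent copies of $\Gamma$. For a given net point $X$, the probability that $E_X$ holds for none of them is at most $\exp(-m^{0.2-o(1)})$. So some outcome serves every net point.

Take the matrices $A(\Gamma)$ of that outcome as the constraints, replacing by $I$ any whose spectral norm exceeds $\rho$. Then $I/n$ is a solution. Every $X\in\mathcal X$ has $\langle A_i,X\rangle<1/\alpha$ for some $i$, so there is no $\alpha$-solution of rank at most $r$. □

### 5.2 A reduction from satisfiability

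Fix $r$, and set $\eta=\delta/(300\Delta^3)$ and $\epsilon_0=\eta^2/(3r)$. Assume $\rho\ge8(r+1)/\eta^2$. From now on, implied constants depend only on $r$, $\delta$ and $\Delta$. The number of variables $N$ is sufficiently large in terms of all the fixed parameters.

The reduction has two parameters:
$$(h,\zeta)=\begin{cases}(\eta,\ \eta)&\text{if }\alpha>1+\epsilon_0,\\[2pt] \big(\eta/(3r\epsilon),\ \epsilon\big)&\text{if }\alpha=1+\epsilon\le1+\epsilon_0.\end{cases}$$
In both cases $h\ge\eta$ and $\zeta\le\eta$. Let
$$K=\Big\lfloor\frac{h^2\rho}{2(r+1)}\Big\rfloor\ge4,\qquad L=\Big\lceil\frac{(r+1)\sqrt\alpha}\zeta\Big\rceil,\qquad R=3\Big\lceil\frac{\Delta N}K\Big\rceil .$$
Then $N\le KR\le6\Delta N$ and $R=O(N/(h^2\rho))$.

Split the clauses into at most $K$ nonempty groups of at most $R/3$ clauses. Let $S_g$ be the set of variables in group $g$. Then $|S_g|\le R$, and each variable lies in between $1$ and $\Delta$ of these sets. A subscript $g$ restricts a matrix to the rows in $S_g$.

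We identify an assignment $x\in\{\pm1\}^N$ with the $N\times r$ matrix whose first column is $x$ and whose other columns vanish. Let $\mathcal P_g\subset\mathbb R^{S_g\times r}$ be the set of assignments to $S_g$ that satisfy group $g$. If it is empty, we reject the formula. Let $\mathcal K_g$ be its convex hull, and let $d_g(Z)=\mathrm{dist}(Z,\mathcal P_g)$. Every point of $\mathcal K_g$ has norm at most $\sqrt R$.

The instance has $n=N+r$, $C=I$ and $\tau=\nu=(r+1)N$. Write a matrix of rank at most $r$ as
$$X=WW^\top,\qquad W=\begin{pmatrix}\sqrt N\,B\\ Y\end{pmatrix},\qquad B\in\mathbb R^{r\times r},\quad Y\in\mathbb R^{N\times r}.$$
The constraints are
$$\|Y\|^2\ge N, \tag{5}$$
$$\|y^\top B\|^2\ge\|y\|^2\qquad\text{for all nonzero }y\in\{-L,\dots,L\}^r, \tag{6}$$
$$\|Y_g-ZB\|^2\ge d_g(Z)^2\qquad\text{for all }g\text{ and all }Z\in\mathcal Z_g. \tag{7}$$
The finite sets $\mathcal Z_g$ of rational *centers* are specified in Sections 5.3 and 5.4. Every center will satisfy $d_g(Z)\ge h\sqrt R$. Each left side has the form $\|EW\|^2=\langle E^\top E,X\rangle$, so dividing by the right side gives a cover constraint.

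**Lemma 4.** *The width is at most $\rho$. If the formula is satisfiable, there is a solution of rank $r$.*

*Proof.* The matrices of (5) and (6) have spectral norm $1/N$. The matrix of (7) has spectral norm at most $(1+\|Z\|^2/N)/d_g(Z)^2$. Also $\|Z\|\le d_g(Z)+\sqrt R\le(1+1/h)\,d_g(Z)$. So the width is at most
$$(r+1)\Big(\frac K{h^2}+\Big(1+\frac1h\Big)^2\Big)\le\frac\rho2+\frac{4(r+1)}{\eta^2}\le\rho .$$
For a satisfying assignment $x$, take $B=I$ and $Y=x$. □

**Lemma 5.** *An assignment $x$ violates at most $\Delta\cdot\mathrm{dist}(x_g,\mathcal K_g)^2$ clauses of group $g$.*

*Proof.* Consider a violated clause. The sum of its $\pm1$ literal values is at least $2$ larger at every point of $\mathcal K_g$ than at $x$. Its at most three variables therefore contribute at least $4/3$ to the squared distance. Each variable occurs in at most $\Delta$ clauses. □

**Lemma 6.** *In an $\alpha$-solution of rank at most $r$, we have $\|B\|^2\le\alpha(r+1)-1$ and $\|B\|_2\sqrt r/L\le\zeta$. Every singular value of $B$ is at least $1-\zeta$.*

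*Proof.* The first bound follows from the trace budget and (5). The second then follows from the choice of $L$. Given a unit vector $u$, round $Lu$ to a nearest integer vector $y$. Then $\|y/L-u\|\le\sqrt r/(2L)\le\zeta/2$. By (6),
$$\|u^\top B\|\ge\|y\|/L-\zeta/2\ge1-\zeta. \qquad\square$$

For such an $\alpha$-solution, define $U=YB^{-1}$. Let $x$ be the vector of signs of the first column of $U$, with ties broken arbitrarily. We have
$$\|U\|^2\le4\alpha(r+1)N,\qquad Y_g-ZB=(U_g-Z)B. \tag{8}$$
We now choose the centers so that $x$ violates fewer than $\delta N$ clauses.

### 5.3 Large ratios

Suppose $\alpha>1+\epsilon_0$. We use a fine grid with a neighborhood of $\mathcal P_g$ removed:
$$\mathcal Z_g=\{Z\in L^{-1}\mathbb Z^{S_g\times r}:\ \|Z\|\le L\sqrt R,\ \ d_g(Z)\ge\eta\sqrt R\}.$$
By Lemma 1 there are at most $(8L^2)^{rR}$ grid points to consider. In this range $\ln(8L^2)=O(\psi(\alpha))$ and $R=O(N/\rho)$. So their number is $2^{O(N\psi(\alpha)/\rho)}$.

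**Lemma 7.** *With these centers, $x$ violates fewer than $\delta N$ clauses.*

*Proof.* First consider a group with $\|U_g\|\le(L-1)\sqrt R$. Let $Z$ be a grid point nearest to $U_g$. Then
$$\|Z-U_g\|\le\sqrt{rR}/(2L)\le\eta\sqrt R/2,$$
and in particular $\|Z\|\le L\sqrt R$. By (8) and Lemma 6, $\|Y_g-ZB\|\le\eta\sqrt R/2$. So (7) shows that $Z$ is not a center. Hence $d_g(Z)<\eta\sqrt R$ and $d_g(U_g)<2\eta\sqrt R$.

No assignment is closer to $U_g$ than $x_g$, so $d_g(x_g)<4\eta\sqrt R$. By Lemma 5, these groups together contain at most $16\Delta\eta^2KR\le96\Delta^2\eta^2N$ violated clauses.

Every other group has $\|U_g\|^2>L^2R/4$. Since $\sum_g\|U_g\|^2\le4\Delta\alpha(r+1)N$, there are at most $16\Delta\eta^2N/R$ such groups. They contain at most $16\Delta\eta^2N$ clauses.

The total is at most $112\Delta^2\eta^2N<\delta N$. □

### 5.4 Ratios close to one

Suppose $\alpha=1+\epsilon\le1+\epsilon_0$, and let $\beta=3r\epsilon$. Then $\beta\le\eta^2$, $\beta h=\eta$ and $h\ge1/\eta$.

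We now place the centers far away, so that (7) behaves like a linear inequality:
$$\mathcal Z_g=\Big\{2^jV:\ j\in\mathbb Z,\ V\in\mathbb Z^{S_g\times r},\ \|V\|\le\frac{\sqrt{rR}}\eta,\ \ 2h\sqrt R\le\|2^jV\|\le N\Big\}.$$
Every center has $d_g(Z)\ge(2h-1)\sqrt R\ge h\sqrt R$. By Lemma 1 there are $O(\log N)\,(8/\eta)^{rR}$ centers. Since $R=O(N\epsilon^2/\rho)$, their number is again $2^{O(N\psi(\alpha)/\rho)}$.

Let $\mathcal V$ be the set of directions $V/\|V\|$, over the nonzero $V$ above. It has two properties.

- Every unit matrix $u$ is within $2\eta$ of $\mathcal V$. To see this, round $u\sqrt{rR}/\eta$ towards zero and normalize.
- For every $v\in\mathcal V$ and $z_0\in[2h\sqrt R,N/2]$, there is a center $zv$ with $z_0\le z\le2z_0$.

**Lemma 8.** *With these centers, $x$ violates fewer than $\delta N$ clauses.*

*Proof.* By Lemma 6,
$$\|B\|_2^2\le r+(r+1)\epsilon-(r-1)(1-2\epsilon)\le1+\beta. \tag{9}$$

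*Step 1: each center gives an almost linear inequality.* Fix $g$, and let $\varphi(v)=\max_{P\in\mathcal K_g}\langle v,P\rangle$. For a center $Z=zv$ we have $z^2-2z\varphi(v)\le d_g(Z)^2\le4z^2$. By (7), (8) and (9),
$$\|U_g-Z\|^2\ge(1-\beta)\,d_g(Z)^2\ge z^2-2z\varphi(v)-4\beta z^2.$$
Expanding the left side gives
$$\langle U_g,v\rangle\le\varphi(v)+\frac{\|U_g\|^2}{2z}+2\beta z. \tag{10}$$

*Step 2: $\|U_g\|\le3\sqrt R$.* Write $a=\|U_g\|$. Choose $v\in\mathcal V$ with $\langle U_g,v\rangle\ge0.9a$. Take $z_0=\max\{a,2h\sqrt R\}$, which is at most $N/2$ for large $N$ by (8). Then (10) gives
$$0.9a\le\sqrt R+a/2+4\beta a+8\eta\sqrt R .$$
Since $\eta\le1/300$, the claim follows.

*Step 3: $U_g$ is close to $\mathcal K_g$.* Apply (10) with $z_0=2h\sqrt R$. For all $v\in\mathcal V$,
$$\langle U_g,v\rangle-\varphi(v)\le\Big(\frac9{4h}+8\beta h\Big)\sqrt R\le11\eta\sqrt R .$$
The left side is $4\sqrt R$-Lipschitz in $v$, so it is at most $19\eta\sqrt R$ for every unit $v$. By separation, $t_g:=\mathrm{dist}(U_g,\mathcal K_g)\le19\eta\sqrt R$. Hence
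$$\sum_gt_g^2\le(47\eta)^2\Delta N.$$

*Step 4: passing to an assignment.* Let $\bar U$ be the projection of $U$ onto the cube whose vertices are all the assignments. This projection acts row by row. Each $\mathcal K_g$ lies in the corresponding cube, and the sets $S_g$ cover all variables. Therefore
$$\mathrm{dist}(\bar U_g,\mathcal K_g)\le t_g,\qquad\|U-\bar U\|\le47\eta\sqrt{\Delta N}.$$
By (5) and (9), $\|U\|^2\ge(1-\beta)N$. It follows that $\|\bar U\|^2\ge(1-\beta-94\eta\sqrt\Delta)N$. Since $(1-|t|)^2\le1-t^2$ for $|t|\le1$,
$$\|x-\bar U\|^2\le N-\|\bar U\|^2\le95\eta\sqrt\Delta\,N .$$
By Lemma 5, the number of violated clauses is at most
$$\Delta\Big(2\Delta\|x-\bar U\|^2+2\sum_gt_g^2\Big)\le\big(190\Delta^{5/2}\eta+4418\Delta^2\eta^2\big)N<\delta N. \qquad\square$$

### 5.5 The running time bound

*Proof of Theorem 3.* By Lemma 4, a satisfiable formula gives an instance of width at most $\rho$ with a solution of rank $r$. By Lemmas 7 and 8, if every assignment violates at least $\delta N$ clauses, there is no $\alpha$-solution of rank at most $r$.

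In both ranges of $\alpha$ we have $R=O(N\psi(\alpha)/\rho)$. Each $d_g(Z)^2$ is computed by listing at most $2^R$ assignments. The number of groups and the number of constraints (6) are bounded independently of $N$. So for large $N$ the reduction time and the bit length $\ell$ are at most $2^{c_1N\psi(\alpha)/\rho}$, where $c_1$ depends only on $r$, $\delta$ and $\Delta$.

Let
$$c=\min\Big\{\frac{c_0}{c_1},\ \frac{\eta^2}{8(r+1)}\Big\}.$$
The hypothesis $\rho\ge\max\{1,\psi(\alpha)\}/c$ gives the assumption on $\rho$ made in Section 5.2. It also bounds the reduction time by $2^{c_0N}$. An algorithm with running time $O(\ell^{\,c\rho/\psi(\alpha)})$ would then distinguish the two kinds of formula in time $O(2^{c_0N})$, contradicting Gap-ETH. □

The constant $c$ depends on $r$. We do not determine the running time when $r$ grows with $m$ but remains below the threshold of Theorem 1.

## A Proofs

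*Proof of Lemma 1.*

1. Each vector counted has $e^{d-\|z\|^2/s^2}\ge1$. So the count is at most
$$e^d\Big(\sum_{t\in\mathbb Z}e^{-t^2/s^2}\Big)^d\le\big(e(1+\sqrt\pi\,s)\big)^d\le(8s)^d .$$

2. Both $\epsilon/(1+\epsilon)$ and $\ln(1+\epsilon)$ lie in $[\epsilon/2,\epsilon]$.

3. Since $\theta\ln(1/\theta)\le1-\theta$,
$$\theta-1-\ln\theta\le(1-\theta)\ln(1/\theta)=2(1+1/\alpha)\,\psi(\alpha)\le4\psi(\alpha). \qquad\square$$
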